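# Individually Fair Facility Location with Two Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study individually fair facility location when a client's radius is measured in one metric, such as travel time, and its connection cost in another, such as fare. With one metric, tripling the radii is enough for a constant cost factor (Dabas, Khuller, and Maiti, 2026). We show that with two metrics the best cost factor for $n$ clients is $(1\pm o(1))\ln\ln n$, for every fixed radius violation $\beta\ge3$. The lower bound assumes that NP has no randomized quasi-polynomial-time algorithms, and it holds with equal opening costs. The upper bound is a deterministic polynomial-time algorithm with cost factor $\ln\ln n+O(1)$ and radius factor three.

We also determine how the loss depends on the instance. Up to an additive constant, the algorithm has cost factor $\ln t$ when there are $t$ distinct radii, and $\ln\ln\kappa$ when the metrics agree within a factor $\kappa\geq 3$. If all radii lie in $[1,2]$, it has cost factor $\ln(1/\tau)+O(1)$ at radius factor $3+\tau$, for $0<\tau\le1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each of these bounds has the optimal leading term as the fixed parameter $t$, $\kappa$, or $1/\tau$ grows.

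## 1 Introduction

In facility location, we open facilities and assign clients to them, paying for both the openings and the connections. Individual fairness, in the sense of Jung, Kannan, and Lutz [17], also gives each client a radius within which it must be served. Dabas, Khuller, and Maiti [11] recently found the radius threshold for this problem. Any fixed violation below three leaves it as hard as Set Cover, while violation three permits cost factor $1.725$ for arbitrary radii.

Their model uses one distance both to define a client's entitlement and to price its connection. These quantities often differ. A delivery is promised in hours and billed in dollars. A client's neighborhood may be defined by standardized attributes while its service cost depends on raw ones. The original formulation of individual fairness [13] also keeps the fairness metric separate from the loss being minimized. We ask what radius factor three buys when the two metrics are different.

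The difficulty is the order in which clients are processed. The rounding in [11] may send a client $j$ along three edges to the facility of an earlier client $s$. It processes clients by the extent of their close fractional support, so one inequality between $s$ and $j$ controls both the radius and the cost of this path. With two metrics, a client can have a short deadline and a large budget, or the reverse. Sorting by either quantity loses control of the other. We show that this conflict is inherent, and we determine its price.

### 1.1 Problem definition and our results

Let $F$ be a set of $m$ facilities with opening costs $f_i\ge0$, and let $C$ be a set of $n$ clients with radii $R_j\ge0$. There are two metrics on $F\cup C$: a *fairness metric* $d$ and a *cost metric* $c$. All input numbers are rational. A solution is a set $S\subseteq F$ with an assignment $\sigma:C\to S$, and
$$\operatorname{cost}(S,\sigma)=\sum_{i\in S}f_i+\sum_{j\in C}c(j,\sigma(j)).$$

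**Definition 1 (Two-metric fair facility location).** A solution has *radius factor* $\beta$ if $d(j,\sigma(j))\le\beta R_j$ for all $j$. Let $\mathrm{OPT}$ be the least cost of a solution with radius factor one, which we assume exists. A *$(\rho,\beta)$-approximation* returns a solution with radius factor $\beta$ and cost at most $\rho\,\mathrm{OPT}$. A randomized algorithm must always meet the radius bound and must meet the cost bound in expectation.

The problem of [11] is the case $c=d$. The *distortion* of an instance is the least $\kappa\ge1$ such that, for some $\gamma>0$,
$$\gamma\, d(i,j)\le c(i,j)\le\kappa\gamma\, d(i,j)\qquad(i\in F,\ j\in C).$$
It is infinite if no such $\kappa$ exists. Our first result shows that no fixed violation restores a constant cost factor.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $\beta\ge3$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, there is no polynomial-time $((1-\varepsilon)\ln\ln n,\beta)$-approximation. For $\beta=3$, this holds even if all radii lie in $[1,2]$.*

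*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the following exists in polynomial time:*

2. *a $((1-\varepsilon)\ln t,\beta)$-approximation for instances with at most $t$ distinct radii, for any sufficiently large fixed $t$;*
3. *a $((1-\varepsilon)\ln\ln\kappa,\beta)$-approximation for instances of distortion at most $\kappa$, for any sufficiently large fixed $\kappa$;*
4. *a $((1-\varepsilon)\ln(1/\tau),3+\tau)$-approximation for instances with radii in $[1,2]$, for any sufficiently small fixed $\tau>0$.*

*All four statements cover randomized algorithms and hold with equal opening costs and an ultrametric $c$.*

The proof routes copies of the sets of a Set Cover instance through a random butterfly network. The two metrics describe the two ends of the network. Every cheap solution must contain a good fractional cover at some node.

One algorithm matches all four bounds. Let $H_L=1+\frac12+\dots+\frac1L$. For $\beta\ge3$, let $t_\beta$ be the least number of groups into which the clients can be divided so that $R_s\le\frac{\beta-1}2R_j$ whenever $s$ and $j$ share a group. In particular, $t_3$ is the number of distinct radii.

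**Theorem 3.** *For every rational $\beta\ge3$, there is a deterministic polynomial-time $(H_L+10,\beta)$-approximation, where*
$$L=\min\bigl\{t_\beta,\ 1+\lfloor\log_2\kappa\rfloor,\ 1+\lfloor\log_2(n+1)\rfloor\bigr\}$$
*and $\kappa$ is the distortion of the instance.*

For radii in $[1,2]$ and $0<\tau\le1$, we have $t_{3+\tau}=O(1/\tau)$, so Theorem 3 also matches part 4. Thus on these instances every fixed violation above three gives a constant cost factor, while violation exactly three costs $\ln\ln n$.

For $\beta<3$, the reduction in [11] rules out cost factor $(1-\varepsilon)\ln n$ for deterministic polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. Hochbaum's greedy algorithm [15], applied to the admissible pairs, achieves $H_n$ without any violation. Three therefore remains the only radius threshold for general instances. Under the assumptions above, the optimal cost factor drops there from $\ln n$ to $\ln\ln n$, and its leading term does not change for larger fixed violations.

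### 1.2 Related work and comparison

For two metrics and arbitrary radii, the best earlier guarantee we know is the $H_n$ bound just mentioned. Theorem 3 improves it exponentially at radius factor three. We have not optimized the additive constant, and for $c=d$ the factor $1.725$ of [11] is better.

Arutyunova et al. [3] approximate pairs of clustering objectives, possibly in different metrics. A $k$-center objective in their setting amounts to a common radius, and we claim nothing new for that case. Bhatia et al. [4] and Chakrabarty, Conroy, and Sarkar [6] choose centers for several metrics at once. There a client may use a different center in each metric, whereas here one facility must be acceptable in both. Two cost functions also appear in network design [19], where Chuzhoy et al. [9] proved $\Omega(\log\log n)$ hardness for the cost-distance and priority Steiner tree problems.

Our lower bound builds on Pach and Tardos [21], who showed, following Chen et al. [7], that $\varepsilon$-nets for axis-parallel rectangles may need size $\Omega(\frac1\varepsilon\log\log\frac1\varepsilon)$. This matches the upper bound of Aronov, Ezra, and Sharir [2]. From their proof we take the idea of revealing one coordinate digit by digit and applying a union bound over all solutions. Their result gives an integrality gap. To obtain hardness with the correct leading constant, we keep a full Set Cover instance at every node of the construction and decode it with vanishing loss. Random matchings between copies of vertices were used in a related way by Guruswami and Lee [14].

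The algorithm uses filtering [18, 23] and the three-edge reassignment of [22, 5, 11]. Its potential function adapts the harmonic analysis of greedy Set Cover [10]. It counts classes of clients in place of individual clients.

### 1.3 Organization

Section 2 proves Theorem 2. Section 3 gives the rounding algorithm and proves Theorem 3. The two sections are independent.

## 2 Hardness of fair facility location with two metrics

We reduce from unweighted Set Cover with $q$ elements, $p$ sets, and optimum $k^*$. We use the following results, which hold for every fixed $\alpha\in(0,1)$.

* **(SC1)** For some constant $a$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln q$ on instances with $p\le q^a$ [12, 20].
* **(SC2)** For every sufficiently large constant $\Delta$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln\Delta$ on instances with $p=q$ and sets of size at most $\Delta$. This is the hardness of Dominating Set in graphs of maximum degree $\Delta-1$ [8], which builds on [24].

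### 2.1 A random network of covers

Let $A_1,\dots,A_p$ be subsets of $U=\{1,\dots,B-1\}$, where $B\ge2$. Suppose that each has size at most $r$ and that some $k\le p$ of them cover $U$. Then $|U|\le kr$. Identify $U\cup\{0\}$ with $\mathbb Z_B$. The construction has two further parameters, an integer $L\ge2$ and a rational $g>1$. Put $\Lambda=L^2$.

**Facilities.** Create a facility for every triple $(w,v,h)\in\mathbb Z_B^L\times[p]\times[r]$. We call it a *copy* of $A_v$ with *cost address* $w$. Every facility has opening cost $M=\Lambda^L$.

Each facility also receives a random *fairness address* $u\in\mathbb Z_B^L$, one digit per stage. A *cell* of stage $\ell\in[L]$ consists of the facilities with prescribed values of
$$(u_1,\dots,u_{\ell-1};\ w_\ell,\dots,w_L).$$
We maintain the invariant that each of the $B^L$ cells of a stage contains exactly $r$ copies of every set. This holds at stage one.

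At stage $\ell$, do the following independently for every cell and every $v$. List the elements of $A_v$ and pad the list with zeros to length $r$. Give its entries to the $r$ copies of $A_v$ in the cell by a uniformly random bijection. A facility that receives $e$ sets $u_\ell=w_\ell+e$.

The facilities of a cell that receive $e$ form its *port* $e$. The port is *proper* if $e\ne0$, and it then contains exactly one copy of each set containing $e$. A port of stage $\ell$ is precisely the set of facilities with a given *prefix* $u_1,\dots,u_\ell$ and a given *suffix* $w_\ell,\dots,w_L$.

To check the invariant, consider the cell $(u_1,\dots,u_\ell;w_{\ell+1},\dots,w_L)$. It is the union, over $w_\ell\in\mathbb Z_B$, of port $u_\ell-w_\ell$ of the cell $(u_1,\dots,u_{\ell-1};w_\ell,\dots,w_L)$. It therefore receives one port $e$ for every $e\in\mathbb Z_B$. The number of copies of $A_v$ in port $e$ does not depend on the cell, and these numbers sum to $r$.

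**Clients.** For each proper port of stage $\ell$, create $\Lambda^{L-\ell}$ clients of radius $g^{L-\ell}$. Their cost address is the suffix of the port, preceded by zeros. There are $L$ distinct radii, and
$$2^L\le n\le B^{L+1}\Lambda^L.\tag{1}$$

**Metrics.** If the cost addresses of two distinct points have a longest common suffix of length $s$, their $c$-distance is $\Lambda^{L-s}$. This defines an ultrametric.

Join each client to every facility in its port by an edge whose length is the client's radius. Let $d$ be the shortest-path distance in this graph, truncated at $3g^L$.

Between distinct points, $c$ takes values in $[1,\Lambda^L]$ and $d$ takes values in $[1,3g^L]$. Hence the distortion is at most $3(g\Lambda)^L$.

**Lemma 4.** *The instance is feasible and $\mathrm{OPT}\le(1+1/L)MkrB^L$. From any solution with cost $Z$ and radius factor $\beta<1+2g$, one can compute a set of at most $Z/M$ facilities that meets every proper port.*

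*Proof.* Open all copies of $k$ sets that cover $U$, at cost $MkrB^L$. Every proper port contains an open facility, to which we assign its clients. This respects their radii. A client of stage $\ell$ shares a suffix of length at least $L-\ell+1$ with this facility and pays at most $\Lambda^{\ell-1}$. Each port therefore contributes at most $\Lambda^{L-1}=M/L^2$. There are $LB^L|U|\le LB^Lkr$ proper ports, which proves the first claim.

For the second claim, let $j$ be a client of a port $P$ of stage $\ell$. Consider a path from $j$ to a facility $z$. If all intermediate clients have stage at least $\ell$, consecutive facilities on the path share $u_1,\dots,u_\ell$, so $z$ has the prefix of $P$. Otherwise the path contains an initial edge of length $R_j$ and two further edges of length at least $gR_j$. Since $3g^L\ge(1+2g)R_j$, every facility without the prefix of $P$ is at $d$-distance at least $(1+2g)R_j$ from $j$. Thus $\sigma(j)$ has the prefix of $P$.

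Suppose that $P$ contains no open facility. Each of its clients is then assigned to a facility with a different suffix and pays at least $\Lambda^\ell$. Together they pay at least $M$. Take all open facilities and add one facility from each such port. The resulting set has size at most $Z/M$. ∎

### 2.2 Recovering a partial cover

For a set $T$ of facilities and a cell $X$, let $\pi_v$ be the fraction of the $r$ copies of $A_v$ in $X$ that belong to $T$. Define
$$\operatorname{load}(X)=\sum_v\pi_v,\qquad \operatorname{miss}(X)=\sum_{e\in U}\ \prod_{v:\,e\in A_v}(1-\pi_v).$$

**Lemma 5.** *Let $\eta\in(0,1)$, $\theta\ge1$, and $\delta>0$ satisfy*
$$\eta\delta L/2\ \ge\ \theta\ln(p/k)+2.\tag{2}$$
*With probability at least $1-e^{-2^L}$, the following holds for every set $T$ of at most $\theta krB^L$ facilities that meets all proper ports: some cell $X$ has*
$$\operatorname{load}(X)\le(1+\eta)\theta k\qquad\text{and}\qquad\operatorname{miss}(X)\le\delta kr.$$

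*Proof.* The set of facilities does not depend on the random choices. Fix a subset $T$ with $|T|\le\theta krB^L$, and call a cell *light* if its load is at most $(1+\eta)\theta k$. The cells of a stage partition the facilities, so their loads sum to at most $\theta kB^L$. Every stage therefore has at least $\frac{\eta}{1+\eta}B^L\ge\eta B^L/2$ light cells.

Condition on all stages before $\ell$. This determines the cells of stage $\ell$ and their vectors $\pi$. Fix one such cell $X$. For $e\in A_v$, let $Y_{ve}$ indicate that the copy of $A_v$ in port $e$ belongs to $T$.

We use three facts about negative association [16]. The coordinates of a uniformly permuted vector are negatively associated. The property is preserved by taking subfamilies and unions of independent families. For negatively associated variables, increasing events that depend on disjoint sets of variables occur together with probability at most the product of their probabilities.

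For fixed $v$, the $Y_{ve}$ are coordinates of a uniformly permuted zero-one vector with mean $\pi_v$. Different values of $v$ are independent. The event that $T$ meets port $e$ is increasing and depends only on $(Y_{ve})_v$. Hence
$$\Pr[T\text{ meets every proper port of }X]\le\prod_{e\in U}\Bigl(1-\prod_{v:\,e\in A_v}(1-\pi_v)\Bigr)\le e^{-\operatorname{miss}(X)}.$$

Say that $T$ *survives* stage $\ell$ if it meets all proper ports of that stage and every light cell of that stage has $\operatorname{miss}(X)>\delta kr$. The cells of a stage are conditionally independent. For every outcome of the earlier stages, $T$ therefore survives with probability at most $\exp(-\delta kr\cdot\eta B^L/2)$. It survives all stages with probability at most
$$\exp\bigl(-krB^L\cdot\eta\delta L/2\bigr).$$

It remains to count the choices of $T$. There are $m=prB^L$ facilities. Put $s=\theta krB^L$ and $z=k/p\le1$. Then
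$$\sum_{i\le s}\binom mi\le z^{-s}(1+z)^m\le\exp\bigl(krB^L(\theta\ln(p/k)+1)\bigr).$$
By (2), the probability that some $T$ survives all stages is at most $\exp(-krB^L)\le e^{-2^L}$. Any set violating the conclusion would survive all stages. ∎

**Lemma 6.** *Suppose that, on instances constructed with parameters $L$ and $g$, an algorithm has radius factor below $1+2g$ and, with probability at least $1-2^{-n}$, cost at most $\rho\,\mathrm{OPT}$, where $\rho\geq1$. Put $\theta=(1+1/L)\rho$.*

*Consider a Set Cover instance with $p$ sets and $q>k$ elements that has a cover of size $k$, and assume (2). With one call to the algorithm, and with probability at least $1-2^{1-2^L}$, we can find at most $((1+\eta)\theta+2)k$ sets that leave at most $\delta q$ elements uncovered.*

*Proof.* While some set contains more than $q/k$ uncovered elements, select it. This selects at most $k$ sets. If any elements remain, restrict all $p$ sets to them. The restricted sets have size at most $r=\lfloor q/k\rfloor$, and some $k$ of them still form a cover.

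Build the instance of Section 2.1 and run the algorithm. By (1) and Lemmas 4 and 5, with the stated probability we obtain a set $T$ for which some cell has load at most $(1+\eta)\theta k$ and miss at most $\delta kr\le\delta q$. We find that cell by inspection.

Round its vector $\pi$ by pipage rounding [1]. If two coordinates are fractional, move them in opposite directions at equal rates. Along this line the load is constant and the miss is a concave quadratic. One of the two extreme moves therefore makes a coordinate integral without increasing the miss. When at most one fractional coordinate remains, round it up. This selects at most $\lceil(1+\eta)\theta k\rceil$ further sets and leaves at most $\delta q$ elements uncovered. ∎

### 2.3 Proof of Theorem 2

Put $\eta=\varepsilon/10$ and $\alpha=\varepsilon/5$. Suppose that one of the four algorithms exists, and write its cost factor as $(1-\varepsilon)Q$. We choose $g$, $L$, and $\Delta$ so that its radius factor is below $1+2g$ and, for large $L$,
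$$Q\le(1+\eta)\ln L,\qquad \ln\Delta=(1+o(1))L^{\eta/2}.\tag{3}$$

1. Start from (SC1), with $\Delta=q$ and $L=\lceil(\ln q)^{2/\eta}\rceil$. Take $g=\lceil\beta\rceil$ if $\beta>3$. If $\beta=3$, take $g=1+1/(2L)$, so that all radii lie in $[1,e^{1/2}]\subset[1,2]$. Every call has $B\le q+1$, so (1) gives $\ln n=O(L^{1+\eta/2})$. Hence $Q=\ln\ln n$ satisfies (3).
2. Take $g=\lceil\beta\rceil$ and $L=t$.
3. Take $g=\lceil\beta\rceil$, and let $L$ be the largest integer with $3(gL^2)^L\le\kappa$. The distortion is at most $\kappa$, and $\ln\ln\kappa=(1+o(1))\ln L$.
4. Take $L=\lfloor1/(2\tau)\rfloor$ and $g=1+1/(2L)$. All radii lie in $[1,2]$, we have $1+2g\ge3+2\tau$, and $\ln(1/\tau)=(1+o(1))\ln L$.

In cases 2–4, start from (SC2) with $\Delta=\lceil\exp(L^{\eta/2})\rceil$, and put $a=1$. In every case the Set Cover instance satisfies
$$q\le\Delta k^*,\qquad p\le\Delta^ak^*.$$

Run the assumed algorithm $O(n/\eta)$ times and keep its cheapest output. By Markov's inequality, with probability at least $1-2^{-n}$ the cost factor is at most
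$$(1+\eta)(1-\varepsilon)Q\le\rho:=(1-\varepsilon/2)\ln L.$$
Put $\theta=(1+1/L)\rho$ and $\delta=L^{\eta-1}$. For $k=k^*$, the left side of (2) is $\eta L^\eta/2$ and its right side is $O(L^{\eta/2}\ln L)$. Thus (2) holds for large $L$.

Apply Lemma 6 repeatedly to the uncovered elements until at most $k^*$ remain. Then cover each remaining element with one set. The number of rounds is at most
$$J=\left\lceil\frac{\ln\Delta}{(1-\eta)\ln L}\right\rceil\le L,$$
so all rounds succeed with probability at least $1-L\,2^{1-2^L}\ge2/3$. Since $\ln L=o(\ln\Delta)$, the size of the cover divided by $k^*$ is at most
$$1+((1+\eta)\theta+2)J=\left((1-\varepsilon/2)\frac{1+\eta}{1-\eta}+o(1)\right)\ln\Delta.$$
We have $(1+\eta)/(1-\eta)\le1+\varepsilon/4$. The ratio is therefore at most $(1-\varepsilon/4+o(1))\ln\Delta$, which is below $(1-\alpha)\ln\Delta$ for large $L$.

To avoid knowing $k^*$, try every $k\le\min\{p,q\}$ for at most $J$ rounds, discard trials that fail, and return the smallest cover found.

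In case 1, the constructed instances have size $2^{\mathrm{polylog}\,q}$, and instances with bounded $q$ can be solved exactly. Hence (SC1) gives $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. In cases 2–4, $L$ is constant and the reduction takes polynomial time. Hence (SC2) gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 3 Facility location with two arbitrary metrics

We divide the clients into $L$ classes, within each of which one order controls both metrics. Rounding each class separately would lose a factor $L$. We round them together and lose only $H_L$. Throughout this section, $L$ is as in Theorem 3 and $\rho=H_L+10$.

### 3.1 The restricted LP and ordered classes

Let $E$ be the set of pairs $(i,j)$ with $d(i,j)\le R_j$. We use the restricted relaxation of [11], with $c$ in the objective:
$$\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{(i,j)\in E}c(i,j)x_{ij}\\
\text{subject to}\quad&\sum_{i:(i,j)\in E}x_{ij}=1&&(j\in C),\\
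&0\le x_{ij}\le y_i&&((i,j)\in E),\\
&y_i\ge0&&(i\in F).
\end{aligned}$$
For an optimal solution $(x^*,y^*)$, write
$$F^*=\sum_if_iy_i^*,\qquad C_j^*=\sum_{i:(i,j)\in E}c(i,j)x_{ij}^*,\qquad C^*=\sum_jC_j^*.$$
Then $F^*+C^*\le\mathrm{OPT}$. Give each client a budget and a filtered set,
$$b_j=\frac\rho{10}\left(C_j^*+\frac{C^*}n\right),\qquad N_j=\{i:\ d(i,j)\le R_j,\ c(i,j)\le b_j\}.$$

By Markov's inequality, at most $10/\rho$ of the assignment of $j$ lies outside $N_j$. If $b_j=0$, none of it does. Thus $y^*(N_j)\ge H_L/\rho$. With $\bar y=\rho y^*/H_L$, we obtain
$$\bar y(N_j)\ge1,\qquad H_L\sum_if_i\bar y_i=\rho F^*,\qquad 5\sum_jb_j=\rho C^*.\tag{4}$$

**Lemma 7.** *In polynomial time, we can partition the clients into at most $L$ classes, give each class a linear order $\preceq$, and find numbers $r_j\le R_j$ and $a_j\le b_j$ such that:*

* *$d(i,j)\le r_j$ and $c(i,j)\le a_j$ for all $i\in N_j$;*
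* *$r_s\le\frac{\beta-1}2r_j$ and $a_s\le2a_j$ whenever $s\preceq j$ belong to the same class.*

*Proof.* There is one construction for each term in the definition of $L$. Recall that $(\beta-1)/2\ge1$.

*Few radii.* Put $r_j=R_j$ and $a_j=b_j$. Use the $t_\beta$ groups as classes; a greedy scan of the sorted radii finds them. Order each class by nondecreasing $b_j$.

*Small distortion.* Put $r_j=\max_{i\in N_j}d(i,j)$ and $a_j=\max_{i\in N_j}c(i,j)$. Then $\gamma r_j\le a_j\le\kappa\gamma r_j$. Place $j$ in a class $\ell\in\{0,\dots,\lfloor\log_2\kappa\rfloor\}$ for which
$$2^\ell\gamma r_j\le a_j\le2^{\ell+1}\gamma r_j.$$
Order each class by nondecreasing $r_j$. If $s\preceq j$, then $a_s\le2^{\ell+1}\gamma r_s\le2^{\ell+1}\gamma r_j\le2a_j$.

*General instances.* Put $r_j=R_j$ and $a_j=b_j$. If $C^*=0$, use one class. Otherwise every $b_j$ lies between $b=\rho C^*/(10n)$ and $(n+1)b$, and we place $j$ in class $\lfloor\log_2(b_j/b)\rfloor$. Budgets within a class differ by a factor of at most two. Order each class by nondecreasing $R_j$. ∎

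### 3.2 A greedy rounding across classes

A facility $z$ is a *proxy* for $j$ if some client $s\preceq j$ in the class of $j$ satisfies
$$z\in N_s\qquad\text{and}\qquad N_s\cap N_j\ne\varnothing.$$
Taking $s=j$ shows that every member of $N_j$ is a proxy for $j$.

Given an open set $S$, a client is *waiting* if $S$ contains no proxy for it. A class is *active at* a facility $i$ if it contains a waiting client $j$ with $i\in N_j$. Let $\nu_i$ be the number of classes active at $i$. With $H_0=0$, define
$$\Phi(S)=\sum_if_i\bar y_iH_{\nu_i},\qquad \operatorname{drop}(z)=\Phi(S)-\Phi(S\cup\{z\}).$$
The algorithm is as follows.

1. Start with $S=\varnothing$.
2. While some client is waiting, open a facility $z$ with $\nu_z>0$ and $\operatorname{drop}(z)\ge f_z$.
3. Assign each client to an open proxy.

**Lemma 8.** *Step 2 can always be carried out. It is executed at most $n$ times, and the total opening cost is at most $H_L\sum_if_i\bar y_i$.*

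*Proof.* Suppose that some client is waiting, and put $W=\{i:\nu_i>0\}$. The set $W$ contains $N_j$ for every waiting client $j$. In particular, $\bar y(W)\ge1$.

For a class $\ell$ active at $i$, let $s(i,\ell)$ be the first waiting client of that class whose filtered set contains $i$. Every $z\in N_{s(i,\ell)}$ is a proxy for all waiting clients of class $\ell$ whose filtered sets contain $i$. Opening such a $z$ therefore makes class $\ell$ inactive at $i$.

Opening a facility never makes an inactive class active. If it deactivates $h$ classes at $i\in W$, then $H_{\nu_i}$ decreases by at least $h/\nu_i$. Since $N_{s(i,\ell)}\subseteq W$, (4) gives
$$\sum_{z\in W}\bar y_z\operatorname{drop}(z)\ \ge\ \sum_{i\in W}\frac{f_i\bar y_i}{\nu_i}\sum_{\ell\text{ active at }i}\bar y\bigl(N_{s(i,\ell)}\bigr)\ \ge\ \sum_{i\in W}\bar y_if_i.$$
Some $z\in W$ therefore has $\operatorname{drop}(z)\ge f_z$.

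This facility belongs to the filtered set of a waiting client, so opening it reduces the number of waiting clients. Finally, $\Phi$ is nonnegative and every opening is paid for by its decrease. The total opening cost is at most $\Phi(\varnothing)\le H_L\sum_if_i\bar y_i$. ∎

### 3.3 Proof of Theorem 3

Suppose that $j$ is assigned to a proxy $z$ through a client $s\preceq j$, and choose $i\in N_s\cap N_j$. Apply the triangle inequality in each metric to the path $j,i,s,z$. Lemma 7 gives
$$d(j,z)\le r_j+2r_s\le\beta R_j,\qquad c(j,z)\le a_j+2a_s\le5b_j.$$
The solution thus has radius factor $\beta$. By Lemma 8 and (4), its cost is at most
$$H_L\sum_if_i\bar y_i+5\sum_jb_j=\rho(F^*+C^*)\le(H_L+10)\,\mathrm{OPT}.$$
The algorithm solves one LP and evaluates $\Phi$ at polynomially many sets, using rational numbers of polynomial length. It is deterministic and runs in polynomial time. ∎

## 4 Conclusion

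Constant-cost fair facility location relies on agreement between the metric that defines the radii and the metric that prices the connections. When they are unrelated, the optimal cost factor at every fixed radius violation of at least three is $(1\pm o(1))\ln\ln n$, provided NP has no randomized quasi-polynomial-time algorithms. The loss grows slowly with the disagreement: distortion $\kappa$ costs only $\ln\ln\kappa+O(1)$ for $\kappa\ge3$.

Our reductions are randomized, and we do not know whether the same bounds follow from $\mathrm P\ne\mathrm{NP}$. The lower-order terms also remain open, including the best factor for a small number of distinct radii. Another direction is to give each client radii in several fairness metrics at once.

## 5 Statement on the Use of AI Tools

This manuscript, including its proofs, was produced by an AI system (Claude). It has not been refereed or formally verified.

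## References

1. A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.
2. B. Aronov, E. Ezra, and M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.* 39, 2010.
3. A. Arutyunova, J. Eube, H. Röglin, M. Schmidt, S. Sturm, and J. Wargalla. Approximately Pareto-optimal solutions for bi-objective k-clustering. *NeurIPS*, 2024.
4. R. Bhatia, S. Guha, S. Khuller, and Y. Sussmann. Facility location with dynamic distance functions. *J. Comb. Optim.* 2, 1998.
5. J. Byrka, A. Srinivasan, and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. *IPCO*, 2010.
6. D. Chakrabarty, J. Conroy, and A. Sarkar. Clustering in varying metrics. arXiv:2510.07860.
7. X. Chen, J. Pach, M. Szegedy, and G. Tardos. Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. *Random Struct. Algorithms* 34, 2009.
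8. M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Inf. Comput.* 206, 2008.
9. J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Trans. Algorithms* 4, 2008.
10. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4, 1979.
11. R. Dabas, S. Khuller, and M. Maiti. Individually fair facility location. arXiv:2611.16138.
12. I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
13. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. *ITCS*, 2012.
14. V. Guruswami and E. Lee. Inapproximability of H-transversal/packing. arXiv:1506.06302.
15. D. Hochbaum. Heuristics for the fixed cost median problem. *Math. Program.* 22, 1982.
16. K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.* 11, 1983.
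17. C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: fairness in center location. *FORC*, 2020.
18. J.-H. Lin and J. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.
19. M. Marathe, R. Ravi, and R. Sundaram. Service-constrained network design problems. *Nordic J. Comput.* 3, 1996.
20. D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating Set-Cover. *Theory Comput.* 11, 2015.
21. J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.
22. J. Plesník. A heuristic for the p-center problem in graphs. *Discrete Appl. Math.* 17, 1987.
23. D. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.
24. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
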